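\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\hat c}
\newcommand{\bF}{\beta_{\mathrm{fl}}}

\begin{document}

\begin{center}
{\LARGE Lead Times as Capacity Charges: A $4/\pi$ Guarantee\\[4pt] for a Diffusion Model of Participant Inflow Management}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent Clinics that depend on voluntary participants use promotions to keep their queues from running dry, and most promotions work only after a delay. We add such delays to the diffusion model of Ata, Lee and Tongarlak. The queue is a controlled reflected Brownian motion with variance parameter $\sigma^2$. Each of $K$ activities has a capacity and its own deterministic lead time, and the objective is the long-run average of linear promotion, holding and idleness costs. The state of this problem is infinite-dimensional. We show that a lead time is almost equivalent to a charge on capacity. With $h$ the holding cost, replace an activity of unit cost $c$ and lead time $\tau$ by an instantaneous one of unit cost $c-h\tau$ whose capacity is rented at rate $h\tau$. The optimal cost with lead times lies between the values of this one-dimensional problem at variances $(\pi/4)\sigma^2$ and $\sigma^2$. Consequently an explicit capped nested-threshold policy, which deploys activities in increasing order of $c-h\tau$, is within a factor $4/\pi\approx1.27$ of optimal. This holds for every $K$ and all parameter values, even after the cost of the noiseless system is subtracted. With the other data fixed, the optimality gap is exponentially small when each lead time is either short or long, and it decays faster than any power of the idleness penalty.
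\end{abstract}

\section{Introduction}

A public health agency that runs a vaccination or blood donation clinic has several ways of attracting participants, and they work at different speeds. An email brings sign-ups within hours, whereas a television campaign or an outreach event must be arranged weeks ahead. By the time those participants appear, the shortage that prompted the campaign may be over. The agency must therefore weigh the speed of each activity against its cost.

\citet{ALT} model the participant queue as a reflected Brownian motion whose drift can be raised by $K$ activities of limited capacity. All of their activities act at once, and they prove that it is optimal to switch them on in order of cost as the queue falls through nested thresholds. We keep their model and give activity $k$ a lead time $\tau_k$. The system manager must then track all promotions that have been launched but have not yet taken effect, so the Bellman equation is no longer an ordinary differential equation. The rule of exhausting cheaper activities first can now be worse than optimal by an unbounded factor (Proposition~\ref{prop:order}).

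Our main result reduces the problem, up to a small universal loss, to one without lead times. Let $c_k$ be the unit cost of activity $k$ and $h$ the holding cost. In the \emph{rental problem}, every activity is instantaneous, but the manager rents its capacity at rate $h\tau_k$ per unit and uses it at unit cost $c_k-h\tau_k$. Let $U^*(\sigma)$ be the value of the rental problem when the variance parameter is $\sigma^2$, and let $\beta^*$ be the optimal cost with lead times. Theorem~\ref{thm:main} states that
\[
U^*\Big(\frac{\sqrt\pi}{2}\,\sigma\Big)\le\beta^*\le U^*(\sigma).
\]
It also gives a capped nested-threshold policy whose cost exceeds that of the noiseless system by at most $4/\pi$ times the least possible amount. The constant does not depend on the number of activities or on their capacities, costs and lead times. Theorem~\ref{thm:exact} shows that, with the other data fixed, the same policy becomes optimal when the lead times are short, long, or a mixture of the two, and when the idleness penalty is large.

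The main methodological step is the lower bound, which must hold for all policies on an infinite-dimensional state space. We construct a shadow price for participants as a sum of bounded martingales with a common finite lifetime. The price can be high only when its oldest martingales are large, and these expire before a slow activity can respond. Each martingale is an explicit function of a square-root diffusion with exponential marginals. At every price level it captures the same fraction of the covariation with the noise that the rental problem calls for. That fraction is $\Gamma(3/2)=\sqrt\pi/2$.

\paragraph{Literature Review.}
Drift rate control without delay is solved on a bounded interval by \citet{AHS} and \citet{Ata06}, and on the half line with holding costs by \citet{ALT}. For fixed rented capacities, our rental problem is of the type solved in the last paper. \citet{GMS} treat advertising with delayed effects as a control problem in a Hilbert space.

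If participants are read as stock and idleness as lost sales, our problem is a Brownian inventory model with $K$ capacitated suppliers. Optimal policies for inventory models with unequal lead times are complicated already with two suppliers \citep{WS}, and much effort has gone into guarantees for simple ones. \citet{LJN} give a 2-approximation for lost sales. For Poisson demand, \citet{Xin} proves an asymptotic guarantee of 1.79 for lost sales and for dual sourcing, which \citet{TX} improve. \citet{Hu} proves a tight factor $\sqrt2$ for base-stock policies in a continuous-review lost-sales model, and a recent preprint obtains $e/(e-1)$ for periodic-review dual sourcing \citep{EE}. These results concern one or two suppliers. Ours covers any number, with capacities, but it assumes Brownian noise and does not contain them. \citet{XG16,XG18} show that a supplier with a long lead time can be used at a constant rate, with an exponentially small gap for lost sales and a polynomially small one for dual sourcing; see also \citet{AV}. The part of Theorem~\ref{thm:exact} on long lead times is a diffusion counterpart of those results.

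Several ingredients are borrowed. Caps on order rates appear in \citet{JT}, \citet{SV} and \citet{Xin}, and the use of a single index for two suppliers in \citet{SVH}. Lower bounds from adapted price processes belong to convex duality for stochastic control \citep{Bismut}. The function behind our martingale is the classical generating function of the Laguerre polynomials.

\section{Model}\label{sec:model}

Let $X$ be a $(0,\sigma^2)$ Brownian motion with $X(0)=0$, relative to a filtration $\{\mathcal F_t\}$ that satisfies the usual conditions. The data are $\sigma>0$, a base drift $\theta_0<0$, a holding cost $h>0$ and an idleness penalty $p>0$. Activity $k=1,\dots,K$ has capacity $\mu_k\in(0,\infty)$, unit cost $c_k\in[0,p)$ and lead time $\tau_k\in[0,\infty)$.

A \emph{policy} is a progressively measurable process $u=(u_k)$ with $0\le u_k(t)\le\mu_k$. We set $u_k(t)=0$ for $t<0$. The queue length is
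\begin{equation}\label{eq:Z}
Z(t)=X(t)+\theta_0t+\sum_{k=1}^K\int_0^tu_k(s-\tau_k)\,ds+L(t),
\end{equation}
where the idleness process $L$ is the smallest nonnegative nondecreasing process that keeps $Z\ge0$; see \citet{Harrison}. The cost of $u$ and the optimal cost are
\[
J(u)=\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^t\Big(\sum_kc_ku_k(s)+hZ(s)\Big)ds+pL(t)\Big],\qquad\beta^*=\inf_uJ(u).
\]
For $\tau=0$ this is the problem of \citet{ALT}. Note that
\begin{equation}\label{eq:stable}
J(u)<\infty\quad\text{implies}\quad\liminf_{t\to\infty}\E Z(t)/t=0.
\end{equation}

Part of the cost would be incurred even without noise. To separate it, let
\[
\phi(y)=\theta_0y+\sum_k\mu_k(y-c_k)^+,\qquad\bF=\max_{y\le p}\{-\phi(y)\}\ge0.
\]
By linear programming duality, the \emph{fluid cost} $\bF$ is the least cost of covering the deficit $|\theta_0|$ by promotion and idleness. A guarantee on $J(u)-\bF$ is stronger than the same guarantee on $J(u)$.

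Throughout, we write
\[
a=\frac{h\sigma^2}{2},\qquad\kappa=\frac{\sqrt\pi}{2},\qquad\ch_k=c_k-h\tau_k,\qquad\ch_{\min}=\min_k\ch_k.
\]
The adjusted costs $\ch_k$ may be negative.

\section{A Near-Optimal Solution to the Diffusion Control Problem}

Subsection~\ref{sec:rental} solves the rental problem. Subsection~\ref{sec:policy} turns its solution into a policy for the system with lead times and proves the guarantee. Subsection~\ref{sec:further} gives further properties of that policy.

\subsection{Solution to the Rental Problem}\label{sec:rental}

In the rental problem the manager first chooses capacities $r\in\mathcal R=\prod_k[0,\mu_k]$. She then controls a system without lead times, subject to $0\le u_k\le r_k$, and pays for activity $k$ at the rate
\[
h\tau_kr_k+\ch_ku_k=c_ku_k+h\tau_k(r_k-u_k).
\]
We solve its Bellman equation by taking the marginal value $y$ of a participant as the independent variable. No search over the average cost is then needed. Define
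\[
\phi_r(y)=\theta_0y+\sum_kr_k\big(\max\{y,\ch_k\}-c_k\big),\qquad\psi_r(y)=\theta_0+\sum_kr_k1_{\{y>\ch_k\}},
\]
so that $\phi_r'=\psi_r$ away from the points $\ch_k$. Consider the initial value problem
\begin{equation}\label{eq:ode}
w_r'(y)=\psi_r(y)+\frac{a}{w_r(y)},\qquad w_r(y)=\frac{a}{|\theta_0|}\ \text{ for }y\le\ch_{\min}.
\end{equation}
For $y\le p$, set
\begin{equation}\label{eq:defs}
U(r)=w_r(p)-\phi_r(p),\qquad z_r(y)=\int_y^p\frac{\sigma^2\,dx}{2w_r(x)},\qquad F_r(y)=\exp\Big\{-\int_y^p\frac{a\,dx}{w_r(x)^2}\Big\}.
\end{equation}
These are the average cost for capacities $r$, the queue length at which the marginal value is $y$, and the stationary distribution of the marginal value. The proofs use only the formulas \eqref{eq:defs}.

\begin{lemma}\label{lem:ode}
Problem \eqref{eq:ode} has a unique continuous, piecewise $C^1$ solution. It satisfies $0\le w_r'\le\sum_k\mu_k$ and is continuous in $r$, uniformly on $(-\infty,p]$. Moreover,
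\begin{equation}\label{eq:identity}
w_r(y)-\phi_r(y)+hz_r(y)=U(r),\qquad y\le p.
\end{equation}
\end{lemma}

\begin{proof}
Between consecutive points $\ch_k$ the equation is autonomous, so $w_r'$ keeps its sign. At those points $w_r'$ can only jump up, and initially it is zero. Hence $w_r'\ge0$ and $w_r\ge a/|\theta_0|$, which gives $w_r'\le\sum_kr_k$. The function $a/w$ is Lipschitz for $w\ge a/|\theta_0|$. Thus the solution is global and unique, and Gronwall's inequality gives continuity in $r$. The left side of \eqref{eq:identity} has derivative zero and equals $U(r)$ at $p$.
\end{proof}

The value of the rental problem is
\[
U^*=\min_{r\in\mathcal R}U(r).
\]
We write $U^*(\sigma,\tau)$ when $\sigma$ or $\tau$ varies. To give a dual formula for it, let $\mathcal D$ be the set of distribution functions $F$ that have a density $f$, a finite mean, and $F(p)=1$. With $\eta$ a random variable of law $F$, define
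\[
G(F)=2\int_{-\infty}^p\sqrt{aFf}\,dy,\qquad\Delta_k(F)=\E\max\{\eta,\ch_k\}-c_k,\qquad\Phi(F)=\theta_0\E\eta+\sum_k\mu_k\Delta_k(F)^+.
\]
Each $F_r$ is in $\mathcal D$: its left tail is exponential, and its density $aF_r/w_r^2$ is continuous and positive on $(-\infty,p]$.

\begin{lemma}\label{lem:dual}
The function $U$ is convex. A vector $r\in\mathcal R$ minimizes it if and only if
\begin{equation}\label{eq:kkt}
r_k=\mu_k\ \text{ when }\Delta_k(F_r)>0,\qquad r_k=0\ \text{ when }\Delta_k(F_r)<0.
\end{equation}
Moreover, $U^*=\max_{F\in\mathcal D}\{G(F)-\Phi(F)\}$, and $F_r$ attains the maximum for every minimizer $r$.
\end{lemma}

\begin{proof}
For $F\in\mathcal D$ and $r\in\mathcal R$, the inequality of arithmetic and geometric means, Tonelli's theorem and \eqref{eq:identity} give
\begin{equation}\label{eq:amgm}
G(F)\le\int_{-\infty}^p\Big(\frac{aF}{w_r}+w_rf\Big)dy=h\,\E z_r(\eta)+\E w_r(\eta)=U(r)+\E\phi_r(\eta).
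\end{equation}
Equality holds for $F=F_r$. Also
\[
\E\phi_r(\eta)=\theta_0\E\eta+\sum_kr_k\Delta_k(F)\le\Phi(F).
\]
So $U$ is a maximum of affine functions of $r$, and $G-\Phi\le U^*$ on $\mathcal D$. If \eqref{eq:kkt} holds, both inequalities are equalities at $F_r$. Then $U(r)=G(F_r)-\Phi(F_r)\le U^*$, so $r$ is a minimizer and $F_r$ a maximizer.

Conversely, let $r$ be a minimizer, let $s\in\mathcal R$, and put $r^\varepsilon=r+\varepsilon(s-r)$ for $0<\varepsilon<1$. Applying \eqref{eq:amgm} with $F=F_{r^\varepsilon}$ to both $r$ and $r^\varepsilon$ yields
\[
U(r)\ge U(r^\varepsilon)+\varepsilon\sum_k(s_k-r_k)\Delta_k(F_{r^\varepsilon}).
\]
The sum is therefore nonpositive. Since $\Delta_k(F)=p-c_k-\int_{\ch_k}^pF\,dy$, Lemma~\ref{lem:ode} lets us send $\varepsilon$ to zero. We obtain $\sum_k(s_k-r_k)\Delta_k(F_r)\le0$ for all $s\in\mathcal R$, which is \eqref{eq:kkt}.
\end{proof}

The next lemma limits how much the value falls when the noise is reduced.

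\begin{lemma}\label{lem:scale}
The value $U^*$ is nondecreasing in each $\tau_k$. For $0<\lambda\le\kappa^2$,
\[
U^*(\kappa\sigma,\lambda\tau)-\bF\ge\kappa\sqrt\lambda\,\big(U^*(\sigma,\tau)-\bF\big).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\Phi(F)$ is nonincreasing in $\tau_k$. For the second, let $F$ be a maximizer for $(\sigma,\tau)$, and choose $y_0\le p$ with $\phi(y_0)=-\bF$. The law of $\tilde\eta=\lambda\eta+(1-\lambda)y_0$ is in $\mathcal D$. Denote by $\tilde G$ and $\tilde\Phi$ its functionals for the data $(\kappa\sigma,\lambda\tau)$. A change of variables gives $\tilde G=\kappa\sqrt\lambda\,G(F)$. The inequality
\[
\max\{\tilde\eta-c_k,-\lambda h\tau_k\}\le\lambda\max\{\eta-c_k,-h\tau_k\}+(1-\lambda)(y_0-c_k)^+
\]
gives $\tilde\Phi+\bF\le\lambda(\Phi(F)+\bF)$. Now $\Phi(F)\ge\phi(\E\eta)\ge-\bF$ and $\lambda\le\kappa\sqrt\lambda$. Hence
\[
\tilde G-\tilde\Phi-\bF\ge\kappa\sqrt\lambda\,\big(G(F)-\Phi(F)-\bF\big),
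\]
and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\subsection{The Candidate Policy and Its Performance Guarantee}\label{sec:policy}

Fix $r\in\mathcal R$ and define the thresholds $z_k=z_r(\ch_k)$. The manager keeps a \emph{shadow queue} $W$, which evolves as if promotions took effect at once:
\begin{equation}\label{eq:W}
W(t)=X(t)+\int_0^t\Big(\theta_0+\sum_kr_k1_{\{W(s)<z_k\}}\Big)ds+L_W(t).
\end{equation}
Here $L_W$ reflects $W$ at zero. The \emph{capped nested-threshold policy} $u^r$ is
\[
u^r_k(t)=r_k1_{\{W(t)<z_k\}}.
\]
As $W$ falls, the activities start in increasing order of $c_k-h\tau_k$, and each runs at its cap $r_k$.

Equation \eqref{eq:W} has a weak solution by Girsanov's theorem. Its drift is nonincreasing in the state, so the distance between two solutions driven by the same $X$ cannot increase. By the Yamada--Watanabe theorem \citep[Section 5.3]{KS}, it has a unique strong solution. The manager can compute it, because \eqref{eq:Z} reveals $X$ from the observed queue and idleness.

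\begin{proposition}\label{prop:upper}
For every $r\in\mathcal R$, we have $J(u^r)\le U(r)$.
\end{proposition}

\begin{proof}
Write $u=u^r$. Let $y:[0,\infty)\to(-\infty,p]$ be the inverse of $z_r$, and let $V(z)=-\int_0^zy(x)\,dx$. Then $V$ is $C^2$ and bounded below, $V'(0)=-p$, and $\frac12\sigma^2V''(z)=w_r(y(z))$ is bounded. Since $z<z_k$ if and only if $y(z)>\ch_k$, identity \eqref{eq:identity} becomes
\[
\tfrac12\sigma^2V''(W)+\Big(\theta_0+\sum_ku_k\Big)V'(W)+hW+\sum_k\big[c_ku_k+h\tau_k(r_k-u_k)\big]=U(r).
\]
It\^o's formula now gives
\begin{equation}\label{eq:shadowcost}
\E\Big[\int_0^t\Big(hW+\sum_k\big[c_ku_k+h\tau_k(r_k-u_k)\big]\Big)ds+pL_W(t)\Big]\le U(r)t-\min V.
\end{equation}

To compare $Z$ with $W$, add the unused capacity in the pipeline:
\begin{equation}\label{eq:Q}
Q(t)=W(t)+\sum_k\int_{t-\tau_k}^t\big(r_k-u_k(s)\big)ds\ge0.
\end{equation}
By \eqref{eq:Z} and \eqref{eq:W}, $Q=(Z-L)+Q(0)+L_W$. The minimality of $L$ implies $L\le Q(0)+L_W$, and hence $Z\le Q$. Finally,
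\[
\int_0^tQ\,ds\le\int_0^tW\,ds+\sum_k\tau_k\int_0^t(r_k-u_k)\,ds+\sum_kr_k\tau_k^2.
\]
So the expected cost of $u$ up to time $t$ exceeds the left side of \eqref{eq:shadowcost} by at most a constant.
\end{proof}

We turn to the lower bound. Let $F\in\mathcal D$ have a density $f$ that is continuous and positive on $(-\infty,p)$, and fix $\ell<b<p$. Define a lifetime $T$, a price schedule $x:[0,T]\to[\ell,b]$ and a ceiling $n$ by
\begin{equation}\label{eq:schedule}
hT=\int_\ell^b(1-F)\,dy,\qquad hv=\int_\ell^{x(v)}(1-F)\,dy,\qquad n(v)=\frac1{1-F(x(v))}.
\end{equation}
Thus $x'=hn$. The following lemma is the source of the constant $\kappa$.

\begin{lemma}\label{lem:mart}
Let $\xi$ be a mean-one exponential random variable independent of $X$. There is a continuous martingale $\{N(v),0\le v\le T\}$, which is a nonanticipating measurable functional of $(\xi,X)$, such that
\[
0\le N(v)\le n(v),\qquad\E N(v)=1,\qquad-h\,\E[N(T)X(T)]=2\kappa\int_\ell^b\sqrt{aFf}\,dy.
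\]
\end{lemma}

\begin{proof}
Evaluate $F$ and $f$ at $x(v)$, and put $\alpha=hnf/F$. This is a positive continuous function of $v$. Since $nF=n-1$, we have $n'=\alpha n(n-1)$. Let $B=X/\sigma$, and let $R\ge0$ be the strong solution of
\[
dR=\alpha(1-R)\,dv+\sqrt{2\alpha R}\,dB,\qquad R(0)=\xi.
\]
Up to a deterministic time change, $R$ is the square-root diffusion with generator $x\partial_x^2+(1-x)\partial_x$, whose invariant density is $e^{-x}$. So every $R(v)$ is exponential with mean one. Define
\[
N(v)=n(v)\exp\{-(n(v)-1)R(v)\}.
\]
Then $0\le N\le n$ and $\E N=\int_0^\infty ne^{-nx}dx=1$. By It\^o's formula, the drift of $N$ is
\[
N\Big[\frac{n'}{n}-n'R-\alpha(n-1)(1-R)+\alpha(n-1)^2R\Big]=0.
\]
Thus $N$ is a bounded martingale, with $dN=-(n-1)\sqrt{2\alpha R}\,N\,dB$. Next,
\[
\E\big[N\sqrt R\,\big]=\int_0^\infty ne^{-nx}\sqrt x\,dx=\frac{\kappa}{\sqrt n}.
\]
Consequently,
\[
-\E[N(T)X(T)]=\kappa\sigma\int_0^T(n-1)\sqrt{2\alpha/n}\,dv=2\kappa\int_0^Tn\sqrt{aFf}\,dv.
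\]
Multiplying by $h$ and substituting $dx=hn\,dv$ gives the result.
\end{proof}

\begin{proposition}\label{prop:lower}
If $F\in\mathcal D$ has a density that is continuous and positive on $(-\infty,p)$, then every policy satisfies $J(u)\ge\kappa G(F)-\Phi(F)$.
\end{proposition}

\begin{proof}
Assume $J(u)<\infty$. Choose $\ell$ and $b$ so that $\ell<\ch_k<b<p$ for all $k$, with $\ell$ low enough that $T\ge\max_k\tau_k$. Write $G_{\ell,b}=2\int_\ell^b\sqrt{aFf}\,dy$.

Enlarge the probability space by a mean-one exponential variable $\xi$ independent of $\mathcal F_\infty$. For $t\ge0$, let $N^t$ be the martingale of Lemma~\ref{lem:mart} built from $\xi$ and $X(t+\cdot)-X(t)$. It is independent of $\mathcal F_t$, and it is a martingale for the filtration $\{\mathcal F_{t+v}\vee\sigma(\xi)\}_v$. The same functional is used for every $t$, so $N^t(v)$ is jointly measurable in $(t,v,\omega)$.

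\emph{Step 1: the price process.} Let $I=Z-X$, a continuous adapted process with integrable variation on bounded intervals. Expanding $\E[N^t(T)Z(t+T)]\ge0$ and using Lemma~\ref{lem:mart}, we get
\[
\kappa G_{\ell,b}\le h\,\E Z(t)+h\,\E\int_t^{t+T}N^t(s-t)\,dI(s).
\]
Here the first term on the right uses independence, and the second uses the martingale property. Fix $S>T$ and define
\[
Y(s)=\ell+h\int_{(s-T)^+}^{s\wedge S}N^t(s-t)\,dt,\qquad0\le s\le S+T.
\]
Since $h\int_0^Tn\,dv=b-\ell$, we have $\ell\le Y\le b<p$. Integrate the last inequality over $t\in[0,S]$. Fubini's theorem and $\E I=\E Z$ give
\begin{equation}\label{eq:weak}
\kappa G_{\ell,b}\,S\le h\,\E\int_0^SZ\,dt+\E\int_0^{S+T}Y\,dI-\ell\,\E Z(S+T).
\end{equation}
For $T\le s\le S$ we have $Y(s)=\ell+h\int_0^TN^{s-v}(v)\,dv$, so $\E Y(s)=\ell+hT$.

\emph{Step 2: what a delayed activity can earn at this price.} We claim that
\begin{equation}\label{eq:profit}
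\E\big[(Y(s)-c_k)\,u_k(s-\tau_k)\big]\le\mu_k\Delta_k(F)^+,\qquad T\le s\le S.
\end{equation}
Put $s'=s-\tau_k$. If $v\le\tau_k$, then $N^{s-v}(v)$ is independent of $u_k(s')$ and has mean one. If $v>\tau_k$, the martingale property lets us replace $N^{s-v}(v)$ by $N^{s-v}(v-\tau_k)$. Hence the left side of \eqref{eq:profit} equals $\E[Hu_k(s')]$, where
\[
H=\ell-\ch_k+h\int_0^{T-\tau_k}N^{s'-v}(v)\,dv.
\]
Define $v_k$ by $x(v_k)=\ch_k$. Because $N\le n$, the ages $v\le v_k$ contribute at most $h\int_0^{v_k}n\,dv=\ch_k-\ell$ to $H$. Therefore
\[
H^+\le h\int_{v_k}^{\max\{v_k,\,T-\tau_k\}}N^{s'-v}(v)\,dv.
\]
Taking expectations and using \eqref{eq:schedule},
\[
\E H^+\le h(T-v_k-\tau_k)^+=\Big(\int_{\ch_k}^b(1-F)\,dy-h\tau_k\Big)^+\le\big(\E(\eta-\ch_k)^+-h\tau_k\big)^+=\Delta_k(F)^+.
\]
Since $0\le u_k\le\mu_k$, this proves \eqref{eq:profit}.

\emph{Step 3: conclusion.} In \eqref{eq:weak}, substitute $dI=\theta_0\,ds+\sum_ku_k(s-\tau_k)\,ds+dL$. Use $Y\le p$ in the integral against $L$, and use \eqref{eq:profit} for $s\in[T,S]$. The other values of $s$ have measure $2T$ and bounded integrands. If $C(t)$ denotes the expected cost of $u$ up to time $t$, we obtain
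\[
\Big(\kappa G_{\ell,b}-\theta_0(\ell+hT)-\sum_k\mu_k\Delta_k(F)^+\Big)S\le C(S+T)+|\ell|\,\E Z(S+T)+C_0,
\]
where $C_0$ does not depend on $S$. Divide by $S$ and let $S\to\infty$ along a sequence given by \eqref{eq:stable}. The expression in parentheses is thus at most $J(u)$. Finally let $\ell\to-\infty$ and $b\to p$. Then $G_{\ell,b}\to G(F)$ and $\ell+hT=\E\min\{\max\{\eta,\ell\},b\}\to\E\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $r$ minimize $U$ over $\mathcal R$. Then
\[
U^*\Big(\frac{\sqrt\pi}{2}\,\sigma,\tau\Big)\le\beta^*\le J(u^r)\le U^*(\sigma,\tau)
\]
and
\[
J(u^r)-\bF\le\frac4\pi\,(\beta^*-\bF).
\]
In particular, $J(u^r)\le(4/\pi)\beta^*$.
\end{theorem}

\begin{proof}
Replacing $\sigma$ by $\kappa\sigma$ multiplies $G$ by $\kappa$ and leaves $\Phi$ unchanged. By Lemma~\ref{lem:dual}, $U^*(\kappa\sigma,\tau)=\kappa G(F)-\Phi(F)$ for some $F$ whose density is continuous and positive on $(-\infty,p)$. Propositions~\ref{prop:upper} and~\ref{prop:lower} then give the first display. Lemma~\ref{lem:scale} with $\lambda=\kappa^2=\pi/4$ gives
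\[
\beta^*-\bF\ge U^*(\kappa\sigma,\kappa^2\tau)-\bF\ge\frac\pi4\big(U^*(\sigma,\tau)-\bF\big)\ge\frac\pi4\big(J(u^r)-\bF\big).
\]
The last claim follows because $\bF\ge0$.
\end{proof}

\subsection{Further Characterization of the Candidate Policy}\label{sec:further}

The three results of this subsection are proved in Appendix~\ref{app}. The first identifies regimes in which the rental problem is essentially exact.

\begin{theorem}\label{thm:exact}
Let $r$ minimize $U$, so that $0\le J(u^r)-\beta^*\le U^*-\beta^*$.

(i) Fix all data except the lead times. There are $C,\gamma>0$ such that, for all $\tau\in[0,\infty)^K$,
\[
U^*-\beta^*\le C\sum_{k:\,\tau_k>0}\exp\big\{-\gamma\max(\tau_k,1/\tau_k)\big\}.
\]

(ii) Fix all data except $p$. There is $\gamma>0$ such that $U^*-\beta^*\le\exp\{-\gamma(\log p)^2\}$ for all sufficiently large $p$.
\end{theorem}

By part (i), $U^*$ and $\beta^*$ agree to every order as the lead times tend to zero. At $\tau=0$ we may take $r=\mu$, the shadow queue is the real one, and we recover the optimal policy of \citet{ALT}.

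The response to a promotion may also be spread over time. Theorem~\ref{thm:main} extends to this case if no response comes much earlier than the average one.

\begin{corollary}\label{cor:spread}
In \eqref{eq:Z}, replace $u_k(s-\tau_k)$ by $\int u_k(s-x)\,\nu_k(dx)$. Here $\nu_k$ is a probability measure with mean $\tau_k$ and support in $[\tau_k/\rho,\infty)$, where $\rho\ge4/\pi$. Let $r$ minimize $U$. With $J$ and $\beta^*$ referring to this model,
\[
J(u^r)-\bF\le2\sqrt{\rho/\pi}\;(\beta^*-\bF).
\]
\end{corollary}

Lastly, no such guarantee is possible for the rule that is optimal without lead times. For $K=2$ and $c_1<c_2$, call a policy \emph{cost-ordered} if $u_2(t)>0$ implies $u_1(t)=\mu_1$.

\begin{proposition}\label{prop:order}
For every $M$, there is an instance with $K=2$ in which every cost-ordered policy has $J(u)\ge M\beta^*$.
\end{proposition}

\section{A Numerical Example}

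We use the data of \citet{ALT}: $\theta_0=-1.5$, $\sigma=2$, $h=3$, $p=100$, and the four activities in the table. The fluid cost is $17.85$. On an interval where $\psi_r$ equals a constant $\theta\ne0$ and $w_r'>0$, the solution of \eqref{eq:ode} satisfies
\[
y=\frac{w_r}{\theta}-\frac{a}{\theta^2}\log(a+\theta w_r)+\text{constant}.
\]
Evaluating $U(r)$ thus requires at most $K$ scalar equations. With no lead times this gives $41.4$, the value reported in that paper.

Now let email act at once, and give the other activities lead time $2$. Minimizing $U$ yields the following rounded values.

\begin{center}
\begin{tabular}{lcccccc}
\hline
Activity & $c_k$ & $\mu_k$ & $\tau_k$ & $\ch_k$ & Cap $r_k$ & Threshold $z_k$\\
\hline
Email & 5 & 0.5 & 0 & 5 & 0.5 & 10.0\\
Online advertising & 8 & 0.7 & 2 & 2 & 0.7 & 11.2\\
Television and radio & 20 & 0.175 & 2 & 14 & 0.175 & 7.6\\
Outreach & 50 & 2.625 & 2 & 44 & 0.50 & 3.4\\
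\hline
\end{tabular}
\end{center}

Online advertising now starts before email, although it costs more, and outreach runs at about a fifth of its capacity. Theorem~\ref{thm:main} gives
\[
45.1\le\beta^*\le J(u^r)\le49.0,
\]
so the policy is within $9\%$ of optimal. The best constant drift costs $57.9$, with or without lead times. Dynamic control therefore saves between about $15\%$ and $22\%$ here, compared with $28.5\%$ when promotions act at once.

\section{Concluding Remarks}

In the Brownian model, a manager can account for lead times by a simple rule: charge $h\tau_k$ for each unit of capacity that is reserved but not used, and otherwise plan as if promotions were instantaneous. The resulting nested-threshold policy is within $4/\pi$ of optimal for any number of activities. The same one-dimensional computation, repeated with the variance multiplied by $\pi/4$, gives a lower bound for each instance.

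We have not shown that $4/\pi$ is the best constant for this policy. Nor have we proved a limit theorem for an underlying discrete queue. Both the martingale of Lemma~\ref{lem:mart} and the scaling in Lemma~\ref{lem:scale} rely on Brownian noise.

\appendix
\section{Proofs}\label{app}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Write $w=w_r$ and $F=F_r$, let $\eta$ have law $F$, and put $m=\E\eta$. Let $y(\cdot)$ be the inverse of $z_r$, so that $y'=-2w(y)/\sigma^2$. Since $w$ is nondecreasing and $U(r)\le U(0)=a/|\theta_0|-\theta_0p$, on $(-\infty,p]$ we have
\begin{equation}\label{eq:wbar}
w\le w(p)=U(r)+\phi_r(p)\le\bar w:=\frac{a}{|\theta_0|}+p\sum_k\mu_k.
\end{equation}
The constant $\bar w$ does not depend on $\tau$. The case of equality in \eqref{eq:amgm} gives
\begin{equation}\label{eq:half}
h\,\E z_r(\eta)=\E w(\eta)=G(F)/2.
\end{equation}

\emph{Step 1: a second price process.} The density of $z_r(\eta)$ is $hF(y(z))/w(y(z))$. By \eqref{eq:ode}, its logarithmic derivative is $2\psi_r(y(z))/\sigma^2$. It is therefore the stationary density of \eqref{eq:W}, and it is log-concave. In this proof $W$ is the shadow queue driven by $X$ and started from that law, independently of $\mathcal F_\infty$.

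Put $Y(t)=y(W(t))$. The function $y$ is $C^1$ and piecewise $C^2$, with bounded derivatives, and \eqref{eq:ode} gives $\frac12\sigma^2y''+\psi_r(y)y'=h$. Thus
\begin{equation}\label{eq:dY}
dY=h\,dt+y'(W)\,dX-|y'(0)|\,dL_W.
\end{equation}
Let $u$ be a policy of finite cost, and let $I=Z-X$. By \eqref{eq:half}, $\sigma^2\E y'(W)=-G(F)$. The product rule and $Z\ge0$ then give
\[
\E[Y(t)Z(t)]\le\E\int_0^tY\,dI+h\,\E\int_0^tZ\,ds-G(F)\,t.
\]
For each $M>0$, the left side is at least $-M\,\E Z(t)-\|(-\eta-M)^+\|_2\,\|Z(t)\|_2$, and $\|Z(t)\|_2=O(t)$. Letting $M\to\infty$ shows that $\liminf\E[Y(t)Z(t)]/t\ge0$ along the sequence given by \eqref{eq:stable}.

Let $g_k(z)=\E_z\,y(W(\tau_k))$, where the subscript is the initial state. For $s\ge\tau_k$, the Markov property gives
\[
\E[(Y(s)-c_k)u_k(s-\tau_k)]\le\mu_k\,\E\big(g_k(W(0))-c_k\big)^+.
\]
Since $Y\le p$, we conclude that $J(u)\ge G(F)-\theta_0m-\sum_k\mu_k\E(g_k(W(0))-c_k)^+$. By Lemma~\ref{lem:dual},
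\begin{equation}\label{eq:eps}
U^*-\beta^*\le\sum_k\mu_k\varepsilon_k,\qquad\varepsilon_k=\E\big(g_k(W(0))-c_k\big)^+-\Delta_k(F)^+.
\end{equation}
If $\tau_k=0$, then $\varepsilon_k=0$.

\emph{Step 2: long lead times.} We use two facts about a random variable $\zeta\ge0$ with a log-concave density. First, $\operatorname{Var}\zeta\le(\E\zeta)^2$, because $\zeta$ has an increasing failure rate \citep{BP}. Second, $\operatorname{Var}g(\zeta)\le12\operatorname{Var}(\zeta)\,\E g'(\zeta)^2$ for locally Lipschitz $g$ \citep[Corollary 4.3]{Bobkov}.

By the first fact, \eqref{eq:wbar} and \eqref{eq:half}, $\operatorname{Var}W(0)\le(\bar w/h)^2$. The diffusion $W$ is reversible, with Dirichlet form $\frac12\sigma^2\E g'(W(0))^2$. By the second fact, its spectral gap is at least $\gamma_0=\sigma^2h^2/(24\bar w^2)$. Since $\Delta_k(F)\ge m-c_k$ and $|y'|\le2\bar w/\sigma^2$,
\begin{equation}\label{eq:long}
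\varepsilon_k\le\|g_k(W(0))-m\|_2\le e^{-\gamma_0\tau_k}\|\eta-m\|_2\le\frac{2\bar w^2}{h\sigma^2}\,e^{-\gamma_0\tau_k}.
\end{equation}

\emph{Step 3: short lead times or a large penalty.} By \eqref{eq:dY}, $g_k(z)=y(z)+h\tau_k-|y'(0)|\,\E_zL_W(\tau_k)$. The drift of $W$ is at least $\theta_0$, so
\[
g_k(z)\ge y(z)+h\tau_k-d_k(z),\qquad d_k(z)=\frac{2\bar w}{\sigma^2}\,\E\Big(\max_{s\le\tau_k}\{-X(s)\}+|\theta_0|\tau_k-z\Big)^+.
\]
The function $d_k$ is nonincreasing. So is $g_k$, because solutions of \eqref{eq:W} from ordered initial states stay ordered.

Fix $A\in(\max_jc_j,p)$, put $z_A=z_r(A)$, and suppose that $d_k(z_A)\le A-c_k$. Then $g_k\ge c_k$ on $[0,z_A]$. Hence $(c_k-g_k(z))^+\le(\ch_k-y(z))^++d_k(z_A)$ for every $z\ge0$. As $\E g_k(W(0))=m$,
\[
\E\big(g_k(W(0))-c_k\big)^+\le m-c_k+\E(\ch_k-\eta)^++d_k(z_A)=\Delta_k(F)+d_k(z_A).
\]
We have shown that
\begin{equation}\label{eq:short}
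d_k(z_A)\le A-c_k\quad\text{implies}\quad\varepsilon_k\le d_k(z_A).
\end{equation}

For (i), take $A=(p+\max_jc_j)/2$. Then $z_A\ge(p-A)\sigma^2/(2\bar w)$, a positive bound that does not depend on $\tau$. The maximum of Brownian motion has a Gaussian tail. So there are $\tau_0\in(0,1)$ and $C_1,\gamma_1>0$, independent of $\tau$, such that $d_k(z_A)\le C_1e^{-\gamma_1/\tau_k}\le A-c_k$ for $0<\tau_k\le\tau_0$. In \eqref{eq:eps}, use \eqref{eq:short} for such $k$ and \eqref{eq:long} when $\tau_k>\tau_0$. Enlarging the constant to cover $\tau_0<\tau_k<1$ proves (i).

For (ii), take $A=1+\max_jc_j$. By Lemma~\ref{lem:ode}, $w(x)\le a/|\theta_0|+(x-\ch_{\min})\sum_k\mu_k$ for $x\ge A$. Hence there is $\gamma_2>0$ with $z_A\ge\gamma_2\log p$ for large $p$. Since $\bar w=O(p)$, the Gaussian tail gives $d_k(z_A)\le C_2\,p\exp\{-\gamma_3(\log p)^2\}$ for some $C_2,\gamma_3>0$. Now \eqref{eq:eps} and \eqref{eq:short} prove (ii). \hfill$\blacksquare$

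\paragraph{Proof of Corollary~\ref{cor:spread}.}
In \eqref{eq:Q}, replace the $k$th integral by $\int_0^\infty\nu_k((x,\infty))\,(r_k-u_k(t-x))\,dx$. The identity $Q=(Z-L)+Q(0)+L_W$ still holds. The integral of the new term over $[0,t]$ is at most
\[
\tau_k\int_0^t(r_k-u_k)\,ds+r_k\int_0^\infty\nu_k((x,\infty))\min\{x,t\}\,dx.
\]
The last integral is $o(t)$ by dominated convergence. So the proof of Proposition~\ref{prop:upper} gives $J(u^r)\le U^*(\sigma,\tau)$.

Given any policy $u$, put $\bar u_k(t)=\int u_k(t+\tau_k/\rho-x)\,\nu_k(dx)$. By the assumption on the support, $\bar u$ is a policy for the model of Section~\ref{sec:model} with lead times $\tau/\rho$. It produces the same $Z$ and $L$, and $\int_0^t\bar u_k\,ds\le\int_0^tu_k\,ds$. By Theorem~\ref{thm:main}, $J(u)\ge U^*(\kappa\sigma,\tau/\rho)$. Lemma~\ref{lem:scale} with $\lambda=1/\rho$ yields the factor $\sqrt\rho/\kappa=2\sqrt{\rho/\pi}$. \hfill$\blacksquare$

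\paragraph{Proof of Proposition~\ref{prop:order}.}
Take $h=1$, $\sigma^2=2$, $\theta_0=-1$, $c=(1,2)$, $\mu=(2p,2)$ and $\tau_2=0$, with $p>2$. For $r=(0,2)$ we have $w_r=1$ on $(-\infty,2]$ and $w_r(y)\ge y-1$ for $y\ge2$. Proposition~\ref{prop:upper} and identity \eqref{eq:identity} at $y=2$ give $\beta^*\le3+\log p$ for every $\tau_1$.

A cost-ordered policy satisfies $pu_2\le u_1$. Removing activity 2 does not increase $Z$, and it increases $L(t)$ by at most $\int_0^tu_2\,ds$. Hence $J(u_1,0)\le2J(u)$. Apply Proposition~\ref{prop:lower} to the system with activity 1 alone and $F(y)=\exp\{(y-p)/(p-1)\}$. Here $\E\eta=1$ and $G(F)=2\sqrt{p-1}$, while
\[
\Phi(F)=-1+2p\,\E(1-\tau_1-\eta)^+\le0
\]
if $\tau_1$ is large enough. Thus $J(u)\ge\kappa\sqrt{p-1}$, which exceeds $M(3+\log p)$ for large $p$. \hfill$\blacksquare$

\end{document}
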